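# Finite generation of smooth Koopman eigenfunctions for resonant stable fixed points and periodic orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C^\infty$ dynamical systems on the basin of an attracting hyperbolic fixed point or periodic orbit, and ask whether all $C^\infty$ Koopman eigenfunctions are polynomials in finitely many of them. Kvalheim and Revzen proved this for semisimple nonresonant linearizations. We prove it, in every dimension, whenever there are at most three linearly independent resonances, counting off-diagonal Jordan entries as resonances. This covers all such fixed points in dimension at most four and all such periodic orbits in dimension at most five. The statement fails for a quadratic vector field on $\mathbb R^5$ with four independent resonances, where even smooth functions of finitely many eigenfunctions do not suffice. For attracting hyperbolic equilibria of vector fields on a closed manifold, finite generation holds throughout a generic three-parameter family. In dimension at least five, it fails somewhere in every family belonging to a nonempty open set of four-parameter families. The question is a case of Hilbert's fourteenth problem. The negative results rest on known counterexamples to that problem, and the positive results on a new finite generation theorem for triangular derivations in any number of variables.

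## 1. Introduction

This paper examines how much of a working principle of applied Koopman theory survives in the presence of resonances. Since eigenfunctions can be multiplied, one hopes to compute a few of them and obtain the others algebraically [MM16, Mez20].

For $C^\infty$ dynamics on the basin of an attracting hyperbolic fixed point or periodic orbit, Kvalheim and Revzen justified this hope for all $C^\infty$ eigenfunctions, provided the linearization is semisimple and nonresonant [KR21, Thms 3, 4]. Their hypothesis holds for a typical single system [KHR21]. However, it can fail persistently as soon as the system depends on a parameter.

### 1.1. Nontechnical overview of results

We address three questions about $C^\infty$ eigenfunctions of $C^\infty$ systems on such basins.

- **Finiteness.** Do finitely many eigenfunctions always generate all the others?
- **Size.** When they do, how many are needed, and can they be taken to be principal?
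- **Typicality.** How many parameters must be varied before a failure can be unavoidable?

The answer to the first question is no. The globally stable quadratic system

$$
\begin{aligned}
\dot u_1&=-2u_1, & \dot u_2&=-3u_2, & \dot u_3&=-4u_3+u_1^2,\\
\dot u_4&=-6u_4+u_1u_3+u_2^2, & \dot u_5&=-6u_5+u_4
\end{aligned}\tag{1}
$$

has the following property. Given any finite list of its smooth eigenfunctions, there is another one which is not a smooth function of those on the list, even near the origin.

All three questions are governed by the number $r$ of independent resonances (Definition 1). The theorem of Kvalheim and Revzen is the case $r=0$. For a fixed point in dimension $n$ we prove the following.

- If $r\le1$, principal eigenfunctions generate all the others. This can fail for $r=2$.
- If $r\le2$, at most $n$ generators suffice. For $r=3$ there is no bound, even when $n=4$.
- If $r\le3$, finitely many generators suffice. This can fail for $r=4$, as it does for (1).
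- For equilibria of vector fields on closed manifolds, finite generation holds throughout generic families with at most three parameters. It can fail robustly with four parameters when $n\ge5$.

### 1.2. Technical overview of results and organization of the paper

The span of the smooth eigenfunctions is the kernel of a triangular derivation of a polynomial ring (Proposition 1). This is a version of the Poincaré–Dulac–Sternberg normal form [Ste57]; compare Walcher's description of semi-invariants of normal forms [Wal00]. Whether such kernels are finitely generated is a case of Hilbert's fourteenth problem [Fre17]. We are not aware of earlier work on that problem for Koopman eigenfunctions. Linearizations of limited smoothness at resonances, recently studied in [KL26], concern a different class of functions.

The kernel of a triangular derivation is known to be finitely generated in the following cases:

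- the derivation is linear [Wei32];
- there are at most four variables [DF01a], a result extended in [BD09] to three variables over a Dedekind domain;
- the multidegrees of the derivation lie in an affine plane [Kur03].

Our main algebraic result, Theorem 3, allows any number of variables and assumes only that the multidegrees span a space of dimension at most three. We prove it by passing to the Cox ring of a compactification of $\mathbb C^2$. This geometric view of Hilbert's problem is due to Zariski [Zar54] and Mukai [Muk04]. The valuations which arise are nonpositive at infinity in the sense of Galindo and Monserrat [GM16], who study surfaces defined by one such valuation. We need several at once, and the key point is that each of ours comes with a moving family of curves.

The algebraic core of (1) is the counterexample of Daigle and Freudenburg [DF99], which descends from that of Roberts [Rob90]. Our contribution there is a choice of linear part which forces their example to appear for an open dense set of nonlinear terms, with the smallest possible dimension and number of resonances.

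The main results are stated in §2. In §3 we apply them to linearizing semiconjugacies, limit cycles and generic families, and give examples showing sharpness. The main results are proved in §4.

### 1.3. Notation and terminology

We write $\mathbb N=\{0,1,\dots\}$ and denote the standard basis of $\mathbb Z^n$ by $e_1,\dots,e_n$. For $m\in\mathbb N^n$ we put $|m|=\sum m_j$ and $z^m=\prod z_j^{m_j}$. Smooth means $C^\infty$. Algebras are complex and unital.

A *smooth sink* is a smooth dynamical system $\Phi\colon Q\times\mathbb T\to Q$, with $\mathbb T=\mathbb Z$ or $\mathbb R$, such that the $n$-manifold $Q$ is the basin of an attracting hyperbolic fixed point $x_0$.

An *eigenfunction with exponent $\mu$* is a nonzero $\psi\in C^\infty(Q,\mathbb C)$ with $\psi\circ\Phi^t=e^{\mu t}\psi$ for all $t\in\mathbb T$. When $\mathbb T=\mathbb Z$, exponents are taken modulo $2\pi i$. An eigenfunction is *principal* if $\psi(x_0)=0$ and $\mathsf D_{x_0}\psi\ne0$.

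The linear span $\mathcal E_\Phi$ of all eigenfunctions is an algebra. If it is finitely generated, then it is generated by finitely many eigenfunctions.

A derivation $\Delta$ of $\mathbb C[z_1,\dots,z_n]$ is *triangular* if $\Delta z_j\in\mathbb C[z_1,\dots,z_{j-1}]$ for every $j$.

## 2. Main results

We begin with two definitions. For a smooth sink, choose a Jordan basis $u_1,\dots,u_n$ of the complex-valued linear forms on $\mathsf T_{x_0}Q$, so that

$$u_j\circ \mathsf D_{x_0}\Phi^t=e^{\lambda_jt}e^{tN}u_j,\qquad 0>\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_n .$$

Here, for each $j$, either $Nu_j=0$, or $Nu_j=u_{j-1}$ and $\lambda_j=\lambda_{j-1}$.

**Definition 1 (Resonance rank).** The *resonance vectors* of $\Phi$ are

- the vectors $m-e_j$ with $m\in\mathbb N^n$, $|m|\ge2$ and $\lambda_j=m\cdot\lambda$, and
- the vectors $e_{j-1}-e_j$ with $Nu_j=u_{j-1}$.

The *resonance rank* $r$ is the dimension of their span.

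Another Jordan basis only permutes the indices, so $r$ depends only on the linearization. Resonance vectors are orthogonal to $\operatorname{Re}\lambda$, so $r\le n-1$.

**Definition 2 (Multidegrees).** The *multidegrees* of a derivation $\Delta$ of $\mathbb C[z_1,\dots,z_n]$ are the vectors $m-e_j$ such that $z^m$ occurs in $\Delta z_j$. The dimension of their linear span is denoted by $r(\Delta)$.

**Theorem 1 (Finite generation for a point attractor).** *Let $\Phi$ be a smooth sink of dimension $n$ and resonance rank $r$.*

(a) *If $r\le1$, then $\mathcal E_\Phi$ is generated by principal eigenfunctions.*

(b) *If $r\le2$, then $\mathcal E_\Phi$ is generated by $n$ or $n-1$ algebraically independent eigenfunctions.*

(c) *If $r\le3$, and in particular if $n\le4$, then $\mathcal E_\Phi$ is finitely generated.*

**Theorem 2 (Failure with four resonances).** *Let $\Phi$ be a smooth sink with $\mathbb T=\mathbb R$ and $n\ge5$. Suppose that*

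$$(\lambda_1,\dots,\lambda_5)=-c\,(2,3,4,6,6)\ \text{ for some } c>0,\qquad Nu_5=u_4,$$

*and that no resonance vector has a nonzero entry beyond the fifth. In any chart centered at $x_0$, expand the vector field in the linear coordinates $u_j$. Suppose that the coefficient of $u_1^2$ in $\dot u_3$ and the coefficients of $u_1u_3$ and $u_2^2$ in $\dot u_4$ are all nonzero. Then $r=4$, and $\mathcal E_\Phi$ is not finitely generated.*

Theorem 1(c) rests on the following algebraic result.

**Theorem 3 (Finite generation for triangular derivations).** *Let $\Delta$ be a triangular derivation of a complex polynomial ring in any finite number of variables. If $r(\Delta)\le3$, then $\ker\Delta$ is finitely generated.*

The link with dynamics is as follows. We call $m\cdot\lambda$ the *weight* of $z^m$.

**Proposition 1.** *Every smooth sink admits algebraically independent functions $z_1,\dots,z_n\in C^\infty(Q,\mathbb C)$, with $z_j(x_0)=0$ and $\mathsf D_{x_0}z_j=u_j$, and a triangular derivation $\Delta$ of $\mathbb C[z]$ such that:*

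(a) *$z^m\circ\Phi^t=e^{(m\cdot\lambda)t}e^{t\Delta}z^m$ for all $m$ and $t$;*

(b) *the linear part of $\Delta$ is $N$, and every multidegree of $\Delta$ is a resonance vector;*

(c) *the eigenfunctions with exponent $\mu$ are the nonzero elements of $\ker\Delta$ all of whose monomials have weight $\mu$.*

*In particular, $\mathcal E_\Phi=\ker\Delta$.*

**Remark 1 (Polynomial systems).** Consider the system $\dot u_j=\lambda_ju_j+g_j(u_1,\dots,u_{j-1})$ on $\mathbb R^n$. Assume that $\lambda_j<0$ and that $g_j$ is a real polynomial all of whose monomials have weight $\lambda_j$. Put $\Delta=\sum g_j\,\partial/\partial u_j$.

The flow is given by $u_j\circ\Phi^t=e^{\lambda_jt}e^{t\Delta}u_j$, so it is complete and the origin attracts every point. The proof of Proposition 1 applies with $z_j=u_j$ and gives $\mathcal E_\Phi=\ker\Delta$. For $\tau>0$ the time-$\tau$ map has derivation $\tau\Delta$, and hence the same algebra.

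For example, the only principal eigenfunctions of (1) are the multiples of $u_1$ and of $u_2$. The function $2u_1^2u_4-u_1u_3^2-2u_2^2u_3$ is a further eigenfunction, with exponent $-10$.

**Remark 2 (Jordan blocks are not needed).** Roberts' derivation

$$\sum_{i=1}^3x_i^3\,\frac{\partial}{\partial y_i}+(x_1x_2x_3)^2\,\frac{\partial}{\partial y_4}$$

has a kernel which is not finitely generated [Rob90, ACN94]. Choose rationally independent $a_1,a_2,a_3>0$, and give $x_i$, $y_i$, $y_4$ the decay rates $a_i$, $3a_i$, $2(a_1+a_2+a_3)$. Remark 1 then yields a sink on $\mathbb R^7$ with simple real eigenvalues and $r=4$ for which finite generation fails.

## 3. Applications

### 3.1. Universal linearizing semiconjugacies

One might try to repair a failure of finite generation by allowing smooth functions of the generators in place of polynomials. This gains nothing.

**Proposition 2.** *For a smooth sink, the following are equivalent.*

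(i) *$\mathcal E_\Phi$ is finitely generated.*

(ii) *There are a smooth map $\psi\colon Q\to\mathbb C^M$ and a diagonal matrix $A$, with $\psi\circ\Phi^t=e^{tA}\psi$, such that every eigenfunction agrees near $x_0$ with $g\circ\psi$ for some smooth $g\colon\mathbb C^M\cong\mathbb R^{2M}\to\mathbb C$.*

*Proof.* If (i) holds, take generating eigenfunctions as the components of $\psi$.

Assume (ii). A component of $\psi$ not vanishing at $x_0$ has exponent $0$, so it is constant by Proposition 1. We may therefore assume that $\psi(x_0)=0$.

Let $\varphi$ be an eigenfunction with exponent $\mu$ which equals $g\circ\psi$ near $x_0$. Let $T$ be the Taylor polynomial of $g$ at $0$ of degree less than $k$. Then $\varphi-T(\psi,\bar\psi)$ lies in $\mathbb C[z]$ and vanishes to order $k$ at $x_0$. It is thus a combination of monomials $z^m$ with $|m|\ge k$, and for large $k$ none of these has weight $\mu$.

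Hence $\varphi$ is the sum of those terms of $T(\psi,\bar\psi)$ which have exponent $\mu$. So the components of $\psi$ and $\bar\psi$ generate $\mathcal E_\Phi$. ∎

### 3.2. Limit cycles

Let $Q$ be the basin of an attracting hyperbolic $\tau$-periodic orbit of a smooth flow $\Phi$, and define $\mathcal E_\Phi$ as before. Let $W$ be an isochron. Then $F=\Phi^\tau|_W$ generates a smooth sink, whose eigenvalues are the nontrivial Floquet multipliers.

We use two facts from [KR21, §3.3]. First, there is an eigenfunction $\psi_\theta$ of modulus one, with exponent $2\pi i/\tau$ and $\psi_\theta|_W=1$. Second, an eigenfunction $\chi$ of $F$ with $\chi\circ F=e^{\mu\tau}\chi$ extends uniquely to an eigenfunction of $\Phi$ with exponent $\mu$.

**Theorem 4 (Finite generation for a limit cycle attractor).** *In this setting, $\mathcal E_\Phi$ is finitely generated if and only if $\mathcal E_F$ is. This holds if $F$ has resonance rank at most three, and in particular if $\dim Q\le5$. It fails for the product of (1) with a constant-rate rotation of the circle.*

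*Proof.* Restriction $\mathcal E_\Phi\to\mathcal E_F$ is a surjective homomorphism, which gives one implication.

Conversely, let the eigenfunctions $\chi_1,\dots,\chi_M$ generate $\mathcal E_F$, and choose extensions $\psi_i$ with exponents $\mu_i$. Let $\varphi$ be an eigenfunction of $\Phi$ with exponent $\mu$, and write $\varphi|_W=\sum c_m\chi^m$. Eigenspaces of $F$ are linearly independent, so we may keep only those terms for which

$$\mu=\sum_i m_i\mu_i+\frac{2\pi i}{\tau}\,j_m\quad\text{with } j_m\in\mathbb Z .$$

Uniqueness of extensions gives $\varphi=\sum c_m\psi^m\psi_\theta^{j_m}$. Thus $\psi_1,\dots,\psi_M$ and $\psi_\theta^{\pm1}$ generate $\mathcal E_\Phi$.

The remaining claims follow from Theorems 1 and 2 and Remark 1. ∎

### 3.3. Generic families

Fix closed manifolds $M$ and $\Lambda$ of dimensions $n$ and $p$. Consider smooth families of vector fields on $M$ parametrized by $\Lambda$, with the $C^\infty$ topology. Each attracting hyperbolic equilibrium of a member of such a family defines a smooth sink on its basin.

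**Theorem 5 (Four parameters are necessary and sufficient for robust failure).**

(a) *For a residual set of families, every attracting hyperbolic equilibrium of every member has $r\le p$. If $p\le3$, all of the corresponding algebras are therefore finitely generated.*

(b) *If $p\ge4$ and $n\ge5$, there is a nonempty open set of families, each of which has a member with an attracting hyperbolic equilibrium whose algebra is not finitely generated.*

*Proof.* (a) If $r>p$, then the eigenvalues, in some order, satisfy $p+1$ independent linear equations with integer coefficients. Fix one of the countably many such systems of equations.

The map from ordered eigenvalues to characteristic polynomials is finite, and the complex matrices with a given characteristic polynomial form a set of dimension $n^2-n$. The complex matrices satisfying our condition therefore form an algebraic set of codimension $p+1$. Its real points form a finite union of submanifolds of codimension at least $p+1$.

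In charts, the $1$-jets of vector fields which vanish and have such a linear part thus lie in countably many submanifolds of codimension at least $n+p+1$. Since $\dim(\Lambda\times M)=n+p$, Thom's transversality theorem shows that a residual set of families avoids them.

(b) Append to (1) the equations $\dot u_j=-a_ju_j$ for $6\le j\le n$, where $6<a_6<\dots<a_n$ and $1,a_6,\dots,a_n$ are rationally independent. The resulting field satisfies the hypotheses of Theorem 2.

Its linear part $A_0$ is a cyclic matrix. Hence nearby matrices are cyclic, and the characteristic polynomial map is a submersion at $A_0$. Near the characteristic polynomial of $A_0$, the polynomials with roots

$$-2c,\ -3c,\ -4c,\ -6c,\ -6c,\ -a_6',\dots,-a_n'$$

form a submanifold of dimension $n-4$, because $c$ and the $a_j'$ can be read off from simple roots. Near $A_0$, its preimage is a submanifold $\Sigma$ of codimension four.

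For $A\in\Sigma$ near $A_0$, the double eigenvalue has a nontrivial Jordan block, and a Jordan basis can be chosen continuously in $A$. No new resonances occur, since only finitely many $m$ are candidates. So the hypotheses of Theorem 2 hold at every equilibrium whose linear part is in $\Sigma$ and whose $2$-jet is close to that of our field.

Now choose a family which agrees with our field in a chart at some parameter value, and whose linear part at the equilibrium is transverse to $\Sigma$ there. By the implicit function theorem and transversality, every nearby family has an equilibrium of the kind just described. ∎

### 3.4. Sharpness and the spectral spread

**Example 1 (Theorem 1(a) is sharp).** Take $\dot x_i=-a_ix_i$ and $\dot y_i=-a_iy_i+x_i$, with $(a_1,a_2)=(1,\sqrt2)$. Here $r=2$, and the principal eigenfunctions are the multiples of $x_1$ and of $x_2$. They do not generate the eigenfunction $x_1y_2-x_2y_1$.

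**Example 2 (No bound on the number of generators for $r=3$).** Triangular derivations in four variables can require many generators [DF01b]. We show that this happens for sinks, using the classical key polynomials of a plane curve.

Fix an integer $g\ge2$ and put $a=2^g$. For $1\le k\le g$, let

$$i_k=2^{g-k}-1,\qquad c_k^{-1}=\int_0^1\sigma^{i_k}(\sigma^a-1)^a\,d\sigma>0 .$$

Consider the system

$$
\begin{aligned}
\dot x&=-x, & \dot y_1&=-y_1+x,\\
\dot y_2&=-(a-1)y_2+ay_1^{a-1}, & \dot y_3&=-a^2y_3+y_2^a\sum_kc_kx^{a-i_k}y_1^{i_k}.
\end{aligned}
$$

It has $r=3$. We claim that $\mathcal E_\Phi$ needs at least $g$ generators.

Put $Y=(y_1/x,\ y_2/x^{a-1},\ y_3/x^{a^2})$, and let $\delta$ be the degree on $\mathbb C[Y]$ with weights $(1,a-1,a^2)$. By Remark 1 and formula (5) below,

$$\mathcal E_\Phi=\bigoplus_{d\in\mathbb N}x^d\,\{P\in\mathbb C[U,V]:\delta(P)\le d\},$$

where

$$U=Y_1^a-Y_2,\qquad V=\sum_kc_k\int_0^{Y_1}\sigma^{i_k}(\sigma^a-U)^a\,d\sigma-Y_3 .$$

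Hence the graded algebra $\mathcal E_\Phi/x\mathcal E_\Phi$ is nonzero exactly in the degrees belonging to the semigroup $\Gamma=\delta(\mathbb C[U,V]\setminus0)$. It suffices to find $g$ positive elements of $\Gamma$ which are not sums of smaller ones.

Substitute $Y=(t,\eta t^{a-1},\xi t^{a^2})$, with $\eta,\xi$ indeterminates. Then $\delta$ becomes the degree in $t$. The Laurent series $T=t(1-\eta/t)^{1/a}=t+O(1)$ satisfies $U=T^a$. Split each integral at $T$. The part from $T$ to $t$ has degree at most $i_k+a(a-1)<a^2$. Therefore

$$V=\sum_{k=1}^gT^{\alpha_k}-\xi T^{\alpha_{g+1}}+\text{terms of lower degree},$$

where $\alpha_k=a^2+2^{g-k}$ for $k\le g$ and $\alpha_{g+1}=a^2$.

For $1\le k\le g+1$, let $H_k(T)=\sum_{l<k}T^{\alpha_l}$. As $\omega$ ranges over the $a$-th roots of unity, $H_k(\omega T)$ takes $2^{k-1}$ distinct values. Let $P_k$ be the product of $V-H_k(\omega T)$ over these values. It is a polynomial in $U$ and $V$, monic of degree $2^{k-1}$ in $V$.

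One factor of $P_k$ has degree $\alpha_k$, and for each $l<k$ exactly $2^{k-1-l}$ factors have degree $\alpha_l$. Thus

$$\beta_k:=\delta(P_k)=\alpha_k+\sum_{l<k}2^{k-1-l}\alpha_l .$$

It follows that $a<\beta_1<\dots<\beta_{g+1}$, and that $\beta_k$ is an odd multiple of $2^{g-k}$ for $k\le g$. The leading coefficient of $P_k$ is a nonzero constant for $k\le g$, and a nonzero constant times $\xi$ for $k=g+1$.

The products $U^{m_0}P_1^{m_1}\cdots P_{g+1}^{m_{g+1}}$ with $m_1,\dots,m_g\in\{0,1\}$ form a basis of $\mathbb C[U,V]$. Two of them with the same $m_{g+1}$ have different degrees. Two with different $m_{g+1}$ have different powers of $\xi$ in their leading terms. So leading terms never cancel, and $\Gamma$ is generated by $a,\beta_1,\dots,\beta_{g+1}$.

For $k\le g$, every generator smaller than $\beta_k$ is divisible by $2^{g-k+1}$, while $\beta_k$ is not. This proves the claim.

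The existence theory of [KR21] has a second hypothesis besides nonresonance: a bound on the *spectral spread* $\nu=\operatorname{Re}\lambda_n/\operatorname{Re}\lambda_1$. With Proposition 1, two classical theorems give the threshold for this quantity too.

**Proposition 3.** *If a smooth sink has $\nu<2$, then $\mathcal E_\Phi$ is finitely generated. This can fail for $\nu=2$, even with a semisimple linearization.*

*Proof.* If $\nu<2$, there is no resonance with $|m|\ge2$, so $\Delta$ is linear. Its kernel is finitely generated by Weitzenböck's theorem [Wei32, Fre17].

Let $G\subset\mathbb R^{16}$ be defined by three linear equations whose coefficients are algebraically independent over $\mathbb Q$. Nagata [Nag60] proved that the invariants of the action $x_i\mapsto x_i$, $y_i\mapsto y_i+g_ix_i$ of $G\otimes\mathbb C$ on $\mathbb C[x_1,\dots,x_{16},y_1,\dots,y_{16}]$ are not finitely generated. On $G\times\mathbb R^{32}$, consider

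$$\dot g=-g,\qquad \dot x_i=-x_i,\qquad \dot y_i=-2y_i+g_ix_i .$$

Its derivation $\Delta=\sum g_ix_i\,\partial/\partial y_i$ raises the degree in $g$ by one, so $\ker\Delta$ is graded by that degree. The part of degree zero is Nagata's ring, and it is a quotient of $\ker\Delta$. Hence $\ker\Delta$ is not finitely generated. ∎

## 4. Proofs of the main results

### 4.1. Proof of Proposition 1

Write $\mathcal K^tf=f\circ\Phi^t$ and $F=\Phi^1$. Let $\mathfrak m^k$ be the space of smooth functions whose derivatives of order less than $k$ vanish at $x_0$. The jet space $J_k=C^\infty(Q,\mathbb C)/\mathfrak m^k$ is finite-dimensional.

The analytic input is the following variant of [KR21, Lem. 5], which goes back to [Ste57].

**Lemma 1.** *If $k\ge1$ and $|\zeta|>e^{k\operatorname{Re}\lambda_1}$, then $\mathcal K^1-\zeta$ is bijective on $\mathfrak m^k$.*

*Proof.* Choose $\theta\in(e^{\operatorname{Re}\lambda_1},1)$ with $\theta^k<|\zeta|$. In a chart centered at $x_0$ with an adapted norm, there is a closed ball $B$ about $0$ on which $\|\mathsf DF\|\le\theta$. In particular $F(B)\subset B$.

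We claim that $\sup_B\|\mathsf D^iF^j\|=O(\theta^j)$ as $j\to\infty$, for every $i\ge0$. This is clear for $i\le1$. For $i\ge2$, the chain rule and induction on $i$ give

$$\sup_B\|\mathsf D^iF^{j+1}\|\le\theta\sup_B\|\mathsf D^iF^j\|+C\theta^{2j},$$

which implies the claim.

Let $f\in\mathfrak m^k$. Any derivative of $f\circ F^j$ is a sum of terms in which $(\mathsf D^if)\circ F^j$ is applied to $i$ derivatives of $F^j$. On $B$, such a term is

$$O\big(\theta^{j\max(k-i,0)}\,\theta^{ji}\big)=O(\theta^{jk}).$$

Every compact subset of $Q$ is mapped into $B$ by some iterate of $F$, so the same estimate holds on compact sets.

Hence $-\sum_{j\ge0}\zeta^{-j-1}f\circ F^j$ converges in $C^\infty$ to an element of $\mathfrak m^k$, and $\mathcal K^1-\zeta$ maps it to $f$. If $\mathcal K^1f=\zeta f$, then $f=\zeta^{-j}f\circ F^j\to0$, so $f=0$. ∎

*Proof of Proposition 1.* Let $\mathcal G_\mu$ be the space of smooth $f$ such that $e^{-\mu t}\mathcal K^tf$ is a polynomial in $t\in\mathbb T$ with coefficients in $C^\infty(Q,\mathbb C)$. Let $\Delta f$ be the coefficient of $t$.

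By the Jordan form, a finite-dimensional invariant space of functions is the direct sum of its intersections with the $\mathcal G_\mu$. On each of these, $\mathcal K^t=e^{\mu t}e^{t\Delta}$ with $\Delta$ nilpotent. Every element of $\mathcal G_\mu$ lies in such a space. In the same way, $J_k=\bigoplus_\mu(J_k)_\mu$.

Since $\mathcal K^t$ is multiplicative, $\mathcal G_\mu\mathcal G_{\mu'}\subset\mathcal G_{\mu+\mu'}$, and $\Delta$ is a derivation of $\mathcal G=\bigoplus_\mu\mathcal G_\mu$. The eigenfunctions with exponent $\mu$ are exactly the nonzero elements of $\mathcal G_\mu\cap\ker\Delta$.

Suppose that $k\ge1$ and $\operatorname{Re}\mu>k\operatorname{Re}\lambda_1$. By Lemma 1, every power of $\mathcal K^1-e^\mu$ is bijective on $\mathfrak m^k$. Its kernel in $C^\infty(Q,\mathbb C)$ therefore projects isomorphically onto its kernel in $J_k$. The projection commutes with all $\mathcal K^t$, so it induces an isomorphism

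$$\mathcal G_\mu\cong(J_k)_\mu.\tag{2}$$

For $k\ge2$ the map $(J_k)_\mu\to(J_2)_\mu$ is onto. By (2) with $k$ large, we can thus choose $z_j\in\mathcal G_{\lambda_j}$ with $z_j(x_0)=0$ and $\mathsf D_{x_0}z_j=u_j$.

Since the $u_j$ form a basis of the linear forms, the monomials $z^m$ with $|m|<k$ project to a basis of $J_k$ for every $k$. In particular, the $z_j$ are algebraically independent. As $z^m\in\mathcal G_{m\cdot\lambda}$, (2) shows that the monomials of weight $\mu$ form a basis of $\mathcal G_\mu$. Thus $\mathcal G=\mathbb C[z]$, and (a) and (c) follow.

Finally, $\Delta z_j$ has weight $\lambda_j$, so it has no constant term. Passing to $J_2$ shows that its linear part is given by $N$. A monomial of weight $\lambda_j$ and degree at least two involves only variables $z_i$ with $\operatorname{Re}\lambda_i>\operatorname{Re}\lambda_j$, and hence with $i<j$. This proves (b) and triangularity. ∎

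### 4.2. Proof of Theorem 3

Let $\Delta$ be triangular. Denote by $y_1,\dots,y_\ell$, in their original order, the variables not annihilated by $\Delta$. Denote the other variables by $x_1,\dots,x_s$.

Choose one monomial of each $\Delta y_i$, and let $\gamma_i$ be the corresponding multidegree. The $y$-components of $\gamma_1,\dots,\gamma_\ell$ form a triangular matrix with $-1$ on the diagonal. So the $\gamma_i$ are independent, and

$$\ell\le r(\Delta).\tag{3}$$

The cases $\ell\le2$ are well known (see [Fre17]). We include the proof because Theorem 1(b) uses the form of the generator.

**Lemma 2.** *If $\ell\le1$, then $\ker\Delta=\mathbb C[x]$. If $\ell=2$, write $\Delta y_1=f(x)$ and $\Delta y_2=g(x,y_1)$, and put*

$$P_0=fy_2-\int_0^{y_1}g(x,\sigma)\,d\sigma .$$

*Let $h\in\mathbb C[x]$ be the greatest common divisor of the coefficients of $P_0$ as a polynomial in $y$. Then $\ker\Delta=\mathbb C[x,P]$, where $P=P_0/h$.*

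*Proof.* The first claim is clear. Let $\ell=2$. We have $\Delta P=0$ and $\mathbb C(x)[y_1,y_2]=\mathbb C(x)[y_1,P]$. So the kernel of $\Delta$ in this ring is $\mathbb C(x)[P]$.

Suppose that $b^{-1}\sum b_iP^i\in\mathbb C[x,y]$, where $b$ and the $b_i$ lie in $\mathbb C[x]$ and have no common factor. Modulo a prime factor of $b$ we get $\sum b_iP^i\equiv0$. The reduction of $P$ is a nonzero polynomial in $y$ without constant term, so all $b_i\equiv0$. This is a contradiction. Hence $b$ is constant. ∎

The next lemma is the heart of the proof. It uses three published results. Recall that a divisor is *semiample* if some positive multiple of it is base point free.

- **(Z1)** Let $v$ be a nontrivial valuation, trivial on $\mathbb C$, of the function field of a smooth complex projective surface. If its residue field is transcendental over $\mathbb C$, then after finitely many blow-ups of its centers, $v$ is a multiple of the order of vanishing along a curve (Zariski; see [KM98, Lem. 2.45]).
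- **(Z2)** A line bundle with finite base locus on a projective variety is semiample (Zariski; see [Laz04, Rem. 2.1.32]).
- **(AHL)** Let $X$ be a $\mathbb Q$-factorial complex projective surface with finitely generated class group. If its effective cone is polyhedral and every nef rational class is semiample, then its Cox ring is finitely generated [AHL10, Cor. 2.6]. When the class group is free with basis $E_1,\dots,E_q$, the Cox ring is $\bigoplus_{b\in\mathbb Z^q}H^0(X,\sum b_kE_k)$.

**Lemma 3.** *Let $U,V\in\mathbb C[Y_1,\dots,Y_c]$ be algebraically independent. Let $\delta_1,\dots,\delta_s$ be weighted degrees on $\mathbb C[Y]$ with weights $w_{ij}=\delta_j(Y_i)\in\mathbb N$. Assume that for each $i$, some $w_{ij}$ is positive. Then the algebra*

$$R=\bigoplus_{d\in\mathbb N^s}x^d\,\{P\in\mathbb C[U,V]:\ \delta_j(P)\le d_j\text{ for all }j\}\ \subset\ \mathbb C[x_1,\dots,x_s,U,V]$$

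*is finitely generated.*

*Proof.* **The degrees define curves at infinity.** Call $j$ *inactive* if $\delta_j(U)=\delta_j(V)=0$. In that case $\delta_j$ vanishes on $\mathbb C[U,V]\setminus0$.

If $j$ is active, $-\delta_j$ extends to a valuation of $\mathbb C(Y)$. Its residue field has transcendence degree $c-1$, as one sees from the Laurent monomials of degree zero. On restriction to $\mathbb C(U,V)$, this transcendence degree drops by at most $c-2$. So (Z1) applies to the restriction. Its center on $\mathbb P^2\supset\mathbb C^2=\operatorname{Spec}\mathbb C[U,V]$ lies at infinity, because $U$ or $V$ has negative value.

Blowing up points at infinity, we obtain a smooth projective surface $X\supset\mathbb C^2$ with boundary components $E_1,\dots,E_{q'}$, such that for every active $j$,

$$\delta_j=-\kappa_j\operatorname{ord}_{E_{\sigma(j)}}\quad\text{on }\mathbb C(U,V)\tag{4}$$

for some positive integer $\kappa_j$ and some index $\sigma(j)$. Number the components so that the image of $\sigma$ is $\{1,\dots,q\}$.

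The plane has trivial class group and only constant units, so $E_1,\dots,E_{q'}$ form a basis of $\operatorname{Pic}X$. The intersection form on $\operatorname{Pic}X$ is unimodular. Hence a class is determined by its intersection numbers with the $E_k$.

**Moving curves.** We claim that for every $k\le q$ there is a base point free divisor $Z_k$ on $X$ with

$$Z_k\cdot E_k>0,\qquad Z_k\cdot E_{k'}=0\quad\text{for all }k'\le q',\ k'\ne k .$$

Choose $j$ with $\sigma(j)=k$. The map $\pi=(U,V)\colon\mathbb C^c\to\mathbb C^2$ is dominant. For $\xi\in\mathbb C^c$, define

$$\phi_\xi(t)=\pi(\xi_1t^{w_{1j}},\dots,\xi_ct^{w_{cj}}).$$

This extends to a morphism $\mathbb P^1\to X$ which sends $\mathbb C$ into $\mathbb C^2$.

For a fixed nonzero polynomial $P\in\mathbb C[U,V]$ and general $\xi$, the polynomial $P\circ\phi_\xi$ has degree $\delta_j(P)$. By (4), for a fixed nonzero rational function $f$ and general $\xi$, the function $f\circ\phi_\xi$ has order $\kappa_j\operatorname{ord}_{E_k}f$ at $t=\infty$.

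Take an affine open set $\Omega\subset X$ which meets $E_k$ and no other boundary component. Apply the preceding observation to finitely many generators of the coordinate ring of $\Omega$, including generators of the ideal of $E_k\cap\Omega$. It follows that $\phi_\xi(\infty)\in E_k\cap\Omega$ for general $\xi$.

For such $\xi$, the image $C=\phi_\xi(\mathbb P^1)$ is an irreducible curve through $\phi_\xi(1)=\pi(\xi)$. It meets $E_k$ and no other boundary component. Choosing a general $\xi'$ with $\pi(\xi')\notin C$ gives a second such curve $C'\ne C$. Comparing intersection numbers with the boundary, we obtain

$$(C'\cdot E_k)\,C\sim(C\cdot E_k)\,C' .$$

The base locus of this class lies in the finite set $C\cap C'$. By (Z2), some positive multiple $Z_k$ of it is base point free. This proves the claim.

**Contracting the other boundary curves.** Let $f\colon X\to X'$ be the morphism with connected fibers in the Stein factorization of the product of the morphisms defined by $Z_1,\dots,Z_q$. Then $X'$ is normal and projective, and $Z_k=f^*Z_k'$ for base point free Cartier classes $Z_k'$. An irreducible curve is contracted by $f$ if and only if it has intersection number zero with every $Z_k$.

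Let $C$ be the closure of an irreducible curve $\{P=0\}\subset\mathbb C^2$. Then

$$C\sim\sum_{k\le q'}b_kE_k,\qquad b_k=-\operatorname{ord}_{E_k}P .$$

By (4), $b_k\ge0$ for $k\le q$. The nonconstant polynomial $P$ involves some $Y_i$, so $\delta_j(P)>0$ for some $j$. Hence $b_k>0$ for some $k\le q$, and then $Z_k\cdot C=b_k\,Z_k\cdot E_k>0$.

The contracted curves are therefore exactly the $E_k$ with $k>q$. By Zariski's main theorem, $f$ identifies their complement with the complement of a finite set in $X'$. The class group of $X'$ is thus free on the images $E_1',\dots,E_q'$ of $E_1,\dots,E_q$. By the preceding paragraph, these classes generate the effective cone.

The matrix $(Z_k'\cdot E_{k'}')$ is diagonal with positive diagonal entries. So the Cartier classes $Z_k'$ form a basis of the rational class group, and $X'$ is $\mathbb Q$-factorial. If $\sum a_kZ_k'$ is nef, intersecting with $E_k'$ gives $a_k\ge0$, so the class is semiample. By (AHL), the algebra

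$$R'=\bigoplus_{b\in\mathbb Z^q}R_b',\qquad R_b'=\{P\in\mathbb C[U,V]:-\operatorname{ord}_{E_k}P\le b_k\text{ for }k\le q\},$$

is finitely generated. Note that $R_b'=0$ unless $b\in\mathbb N^q$.

**Returning to $R$.** Define $d(b)_j=\kappa_jb_{\sigma(j)}$ for active $j$, and $d(b)_j=0$ otherwise. By (4), sending $P\in R_b'$ to $x^{d(b)}P$ defines a homomorphism $R'\to R$.

Let $x^dP\in R$ be nonzero, and put $b_k=-\operatorname{ord}_{E_k}P$. Then $P\in R_b'$ and $d(b)_j=\delta_j(P)\le d_j$ for all $j$. So $R$ is generated by $x_1,\dots,x_s$ and the image of $R'$. ∎

*Proof of Theorem 3.* By (3) and Lemma 2, we may assume that $\ell=r(\Delta)=3$. Then $\gamma_1,\gamma_2,\gamma_3$ span all multidegrees of $\Delta$.

Define a $\mathbb Z^s$-grading as follows. Give $x_j$ the degree $e_j$. Successively give $y_i$ the degree $w_i\in\mathbb N^s$ of the chosen monomial of $\Delta y_i$. The resulting linear map $\mathbb Z^{s+3}\to\mathbb Z^s$ kills each $\gamma_i$, hence every multidegree. So $\Delta$ preserves this grading.

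Suppose first that some $w_i$ is zero, and take the least such $i$. Then $\Delta y_i$ has degree zero and involves only variables of nonzero degree, so it is a nonzero constant. By the slice theorem [Fre17], $\mathbb C[x,y]$ is then a polynomial ring in $y_i$ over $\ker\Delta$. Thus $\ker\Delta\cong\mathbb C[x,y]/(y_i)$ is finitely generated.

Now suppose that all $w_i$ are nonzero, and put $Y_i=y_i/x^{w_i}$. Then

$$\mathbb C[x^{\pm1},y]=\bigoplus_{d\in\mathbb Z^s}x^d\,\mathbb C[Y_1,Y_2,Y_3].$$

The derivation $\Delta$ restricts to a triangular derivation of $\mathbb C[Y]$, and $\Delta Y_1=c_0$ is a nonzero constant. Write $\Delta Y_2=f(Y_1)$ and put

$$U=Y_2-c_0^{-1}\int_0^{Y_1}f(\sigma)\,d\sigma .$$

Next write $\Delta Y_3=g(Y_1,U)$ and put

$$V=Y_3-c_0^{-1}\int_0^{Y_1}g(\sigma,U)\,d\sigma .$$

In the coordinates $Y_1,U,V$ we have $\Delta=c_0\,\partial/\partial Y_1$. So the kernel of $\Delta$ in $\mathbb C[Y]$ is $\mathbb C[U,V]$.

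Let $\delta_j$ be the weighted degree giving $Y_i$ the $j$-th entry of $w_i$. Since $x^dY^m=x^{d-\sum m_iw_i}y^m$, the element $x^dP(Y)$ lies in $\mathbb C[x,y]$ exactly when $\delta_j(P)\le d_j$ for all $j$. Hence

$$\ker\Delta=\bigoplus_{d\in\mathbb N^s}x^d\,\{P\in\mathbb C[U,V]:\delta_j(P)\le d_j\text{ for all }j\}.\tag{5}$$

This algebra is finitely generated by Lemma 3. ∎

### 4.3. Proof of Theorem 1

Let $\Delta$ be as in Proposition 1. Then $\mathcal E_\Phi=\ker\Delta$ and $\ell\le r(\Delta)\le r$. Part (c) follows from Theorem 3.

The variables $x_j$ annihilated by $\Delta$ are principal eigenfunctions. So Lemma 2 gives (a), and also (b) when $\ell\le1$.

If $\ell=2$, Lemma 2 provides $n-1$ algebraically independent generators $x_1,\dots,x_{n-2},P$. It remains to show that $P$ is an eigenfunction. All monomials of $P_0$ have the same weight, namely the sum of the weights of $y_1$ and $y_2$. Each automorphism $z_j\mapsto e^{\lambda_jt}z_j$ with $t\in\mathbb T$ therefore multiplies $P_0$, and each of its coefficients, by a scalar. It then multiplies $h$ and $P=P_0/h$ by scalars as well. So all monomials of $P$ have the same weight, and Proposition 1(c) applies. ∎

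### 4.4. Proof of Theorem 2

The resonance vectors $2e_1-e_3$, $e_1+e_3-e_4$, $2e_2-e_4$ and $e_4-e_5$ are independent. All resonance vectors lie in the hyperplane of $\mathbb R^5$ orthogonal to $(2,3,4,6,6)$. Hence $r=4$.

By Proposition 1, $\Delta$ annihilates $z_1$, $z_2$ and every $z_j$ with $j>5$. Listing the monomials of weights $-4c$ and $-6c$ gives

$$
\begin{aligned}
\Delta z_3&=c_1z_1^2,\\
\Delta z_4&=c_2z_1z_3+c_3z_2^2+c_4z_1^3,\\
\Delta z_5&=z_4+c_5z_1z_3+c_6z_2^2+c_7z_1^3
\end{aligned}
$$

for some constants $c_i$.

We first identify $c_1,c_2,c_3$. Let $L$ be the vector field and $L_0$ its linear part. Let $q_j$ and $h_j$ be the quadratic parts of $\dot u_j$ and $z_j$. The quadratic part of the identity $Lz_j=\lambda_jz_j+\Delta z_j$ reads

$$q_3+(L_0-\lambda_3)h_3=c_1u_1^2,\qquad q_4+(L_0-\lambda_4)h_4=c_2u_1u_3+c_3u_2^2 .$$

The diagonal part of $L_0-\lambda_j$ kills the monomials of weight $\lambda_j$. The remaining part, $u_4\,\partial/\partial u_5$, produces only multiples of $u_4$. So $c_1,c_2,c_3$ are the three coefficients named in the theorem, and they are nonzero.

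Next we compute

$$\Delta^2z_5=c_2z_1z_3+c_3z_2^2+(c_4+c_1c_5)z_1^3,\qquad \Delta^3z_5=c_1c_2z_1^3 .$$

Put

$$v_1=z_1,\qquad (v_2,v_3,v_4)=\frac{1}{c_1c_2}\,(\Delta^2z_5,\ \Delta z_5,\ z_5),\qquad v_5=\frac{z_3}{c_1}.$$

Since $c_3\ne0$, these five elements generate $B_0=\mathbb C[z_1,z_2^2,z_3,z_4,z_5]$, and so they are algebraically independent. On $B_0$ we have

$$\Delta=v_1^3\frac{\partial}{\partial v_2}+v_2\frac{\partial}{\partial v_3}+v_3\frac{\partial}{\partial v_4}+v_1^2\frac{\partial}{\partial v_5}.$$

Daigle and Freudenburg [DF99] proved that the kernel $A_0$ of this derivation of $\mathbb C[v_1,\dots,v_5]$ is not finitely generated.

Let $A$ be the kernel of $\Delta$ in $\mathbb C[z_1,\dots,z_5]$. The involution $z_2\mapsto-z_2$ commutes with $\Delta$, and its fixed subalgebra in $A$ is $A_0$. By Noether's theorem, the invariants of a finite group acting on a finitely generated algebra are finitely generated. Hence $A$ is not finitely generated. Finally, $\mathcal E_\Phi=A[z_6,\dots,z_n]$ has $A$ as a quotient, so it is not finitely generated either. ∎
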